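\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\child}{child}
\DeclareMathOperator{\hits}{hits}
\DeclareMathOperator{\loss}{loss}
\newcommand{\Count}{\textnormal{\textsc{Count}}}
\newcommand{\Heavy}{\textnormal{\textsc{Heavy}}}
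\newcommand{\Suspects}{\textnormal{\textsc{Suspects}}}

\title{Fully Dynamic Euclidean $k$-Means via Weighted Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of maintaining $k$ centers for Euclidean $k$-means while points are inserted and deleted. Bhattacharya, Costa, Farokhnejad, Jiang, Jin and Lou [arXiv:2507.11256] showed that a $\poly(1/\epsilon)$-approximation can be maintained with $\tO(k^\epsilon)$ update time and $\tO(1)$ recourse, in any dimension. We give a short proof of this theorem, whose only outside ingredients are the Johnson--Lindenstrauss lemma and a Chernoff bound.

The proof uses a different algorithm. At each distance scale we keep a set of well-separated heavy balls. Each ball points to a heaviest nearby ball of the next smaller scale, and we open a center at the end of each of the $k$ most valuable paths. A counting argument bounds the approximation ratio, and the total weight of the balls serves as a potential that bounds the recourse.
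\end{abstract}

\section{Introduction}

Given a set $X\subseteq\R^d$ of at most $n$ points and an integer $k\ge1$, the Euclidean $k$-means problem asks for a set $S\subseteq\R^d$ of at most $k$ centers minimizing
\[
\cost(X,S):=\sum_{x\in X}\dist^2(x,S).
\]
In the fully dynamic version, each update inserts or deletes one point, and a solution must be held explicitly at all times. Besides the approximation ratio and the update time, one wants to keep down the \emph{recourse}, which counts the centers that enter or leave the solution.

For general metrics, a constant ratio is possible with $\tO(k)$ update time and $\tO(1)$ recourse~\cite{BCF25}.\footnote{As in~\cite{BCFJJL}, $\tO(\cdot)$ suppresses factors polynomial in $d$, $1/\epsilon$, $\log n$ and $\log\Delta$, where $\Delta$ is the aspect ratio.} Bhattacharya, Costa, Farokhnejad, Jiang, Jin and Lou~\cite{BCFJJL} proved that Euclidean space allows a much smaller update time. We give a new proof of their main theorem.

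\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1)$, a randomized algorithm maintains a $\poly(1/\epsilon)$-approximate solution to Euclidean $k$-means under point insertions and deletions, in $\tO(k^\epsilon)$ amortized update time and with $O(\log n\log\Delta)=\tO(1)$ amortized recourse. For any sequence of $\poly(n)$ updates chosen by an oblivious adversary, these guarantees hold over the whole sequence with probability $1-1/\poly(n)$.
\end{theorem}

The original proof adapts the framework of~\cite{BCF25}, which works in epochs and repairs ``robust centers'' at the end of each. It develops subroutines for restricted and augmented $k$-means on top of an implicitly maintained clustering. It also invokes the integrality gap of the $k$-means LP, a fast static $k$-means algorithm, and two dynamic coreset constructions. The proof below uses none of these, and it assumes no earlier result on clustering.

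\subsection{Technical Contributions}

\paragraph{Reading the Solution off a Hierarchy of Nets.}
For geometrically growing radii $r_i$, we keep a net of well-separated balls of radius $r_i$, each weighted by roughly the number of points it contains. Every somewhat smaller ball must have a net ball of comparable or larger weight nearby. Linking each net ball to a heaviest nearby ball one level down splits the nets into disjoint paths. The value of a ball is its weight times $r_i^2$. We show that the ends of the $k$ most valuable paths form a good solution (Lemma~\ref{lem:approx}). This is a static fact, so errors cannot accumulate over time.

\paragraph{One Local Rule.}
Each net is maintained on its own, without reference to $k$ or to the cost of the solution. When a ball is more than twice as heavy as every net ball in a wide neighborhood, we add it and evict the net balls in a narrower neighborhood. The evicted weights grow geometrically, so the total weight of the net goes up. A deleted point, on the other hand, lies in at most one net ball. Hence each net changes $O(1)$ times per update on average (Lemma~\ref{lem:net}).

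\paragraph{Euclidean Tools.}
The rule needs three kinds of approximate ball queries. We answer them with counters and heaps attached to the cells of a few shifted grids. This gives update time $\tO(m^\epsilon)$ when the points occupy $m$ distinct locations, and a sampling step reduces $m$ to $\tO(k)$.

\subsection{Related Work}

Ranking balls by value, and locating a center by descending through smaller and smaller heavy balls, are ideas of Mettu and Plaxton~\cite{MP03}. Dupr\'e la Tour and Saulpic~\cite{DS24} simplified that greedy algorithm and made it fast in Euclidean space. A parallel variant that picks separated heavy balls level by level appears in~\cite{DHS24}, and a related greedy rule on trees in~\cite{FLL22}. Our hierarchy is a version of this greedy approach that is defined by local conditions alone. Its paths play the role of the robust sequences of~\cite{FLNS21,BCF25}, and~\cite{BCF25} already exploits that an update affects one center per scale. Our eviction rule resembles the one used for streaming weighted matching~\cite{FKMSZ05}.

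Our hashing is a variant of consistent hashing~\cite{CJKVY22}. Grids are used for this purpose in~\cite{FJL25}. Listing the cells around a point, and letting each point choose a grid that suits it, come from~\cite{BCFJJL}. The diagonal shifts are as in Chan~\cite{Chan98}. The sampling step is the successive sampling of~\cite{MP04}, made dynamic in~\cite{BCLP23}; we prove the version we need.

Recently, Fan~\cite{Fan26} obtained worst-case bounds in general metrics, with $\tO(k)$ update time, by extending the framework of~\cite{BCF25}. We know of no earlier proof of the Euclidean theorem other than that of~\cite{BCFJJL}.

\section{Notations and Preliminaries}

\paragraph{Parameters and Assumptions.}
The dataset $X$ is a multiset that starts empty and never has more than $n\ge k$ points. There are $\poly(n)$ updates, fixed in advance, and each adds or removes one copy of a point.\footnote{This is the setting of Theorem~1.1 of~\cite{BCFJJL}. Their algorithm also accepts weighted points, which it needs in order to run on a coreset. We neither need nor claim this extension.} An \emph{input point} is a point that is inserted at some time. Distinct input points are at distance between $1$ and $\Delta\ge2$; this covers the integer grid used in~\cite{BCFJJL}. The algorithm knows $n$ and $\Delta$. We write w.h.p.\ for probability at least $1-(n\Delta)^{-c}$, where the constant $c$ can be made as large as we wish.

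\paragraph{Notations.}
Let $\OPT_k(X)$ be the optimal cost. Let $\cnt(x,\rho)$ be the number of points of $X$ within distance $\rho$ of $x$, counted with multiplicity. A \emph{node} $p$ is an input point together with a positive integer weight $w(p)$. For a set $N$ of nodes, $\tp(x,\rho)$ is the largest weight of a node of $N$ within distance $\rho$ of $x$, or $0$ if there is none. The symbol $\bot$ means ``no node'', and $w(\bot):=0$.

\begin{lemma}[Johnson--Lindenstrauss~\cite{JL84,Ach03}]\label{lem:jl}
For every $M\ge2$ there are $D=O(\log M)$ and a random $D\times d$ matrix $A$, samplable in $O(Dd)$ time, with the following property. For any set $V\subseteq\R^d$ of at most $M$ points, with probability at least $2/3$, all $x,y\in V$ satisfy $\frac12\dist(x,y)\le\dist(Ax,Ay)\le\dist(x,y)$.
\end{lemma}

\paragraph{Organization.}
Section~\ref{sec:ds} builds the ball queries. Sections~\ref{sec:alg} and~\ref{sec:analysis} describe and analyze the algorithm for inputs with few distinct points. Section~\ref{sec:sparsify} removes this restriction and proves Theorem~\ref{th:main}.

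\section{A Data Structure in High-Dimensional Euclidean Spaces}\label{sec:ds}

All our use of Euclidean geometry is contained in the next lemma. Its third query searches for a ball that is much heavier than all nodes around it.

\begin{lemma}[Ball Queries]\label{lem:ds}
There is $\gamma$ with $10\le\gamma=O(\epsilon^{-3})$ such that the following holds. Given $2\le M\le\poly(n\Delta)$ and a set $\mathcal R$ of $\tO(1)$ positive radii, a randomized data structure stores a multiset $X$ and a set $N$ of nodes. It is initialized in $\tO(1)$ time. In $\tO(M^\epsilon)$ time it can set the multiplicity of a point, add or remove a node, or answer one of these queries, for $\rho,a,b\in\mathcal R$ with $a\le b$.
\begin{enumerate}[font=\bfseries]
\item $\Count(x,\rho)$ returns an integer between $\cnt(x,\rho)$ and $\cnt(x,\gamma\rho)$.
\item $\Heavy(x,\rho)$ returns $p$ with $w(p)\ge\tp(x,\rho)$, where $p$ is $\bot$ or a node of $N$ within $\gamma\rho$ of $x$.
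\item $\Suspects(a,b)$ returns a list of $\tO(1)$ points of $X$. If some $x\in X$ has $\cnt(x,a)>2\tp(x,\gamma b)$, then some listed $y$ has $\cnt(y,\gamma a)>2\tp(y,b)$.
\end{enumerate}
Let $V$ be any set of at most $M$ points that is independent of the structure's random bits. W.h.p., every answer is correct whenever the stored points, the stored nodes and the query point lie in $V$, even if the operations are chosen adaptively.
\end{lemma}

\subsection{Hashing with Shifted Grids}

\begin{lemma}[Hashing]\label{lem:hash}
Let $D\ge1$ and $q\ge2$ be integers, let $\rho>0$, and put $\Lambda:=q(eq)^{4D/q}$. One can assign to each $x\in\R^D$ a key $h(x)$ and a set $H(x)$ of at most $\Lambda$ keys, both computable in $\Lambda\cdot\poly(D)$ time, so that
\[
\dist(x,y)\le\rho\quad\Longrightarrow\quad h(x)\in H(y)\quad\Longrightarrow\quad\dist(x,y)\le9q^{3/2}\rho .
\]
\end{lemma}

\begin{proof}
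Rescale so that $3q\rho=\sqrt{D/q}$. For $t\in\{0,\dots,q-1\}$, let $z_t(x)\in\Z^D$ have coordinates $\lfloor x_j+t/q\rfloor$. Call coordinate $j$ of $x$ \emph{$t$-critical} if $x_j+t/q$ is at distance less than $1/(2q)$ from an integer. A coordinate is critical for at most one $t$. So we can choose $t(x)$ for which $x$ has at most $D/q$ critical coordinates. Define
\[
h(x):=\big(t(x),z_{t(x)}(x)\big),\qquad
H(y):=\big\{(t,z): 0\le t<q,\ z\in\Z^D,\ \|z-z_t(y)\|\le2\sqrt{D/q}\big\}.
\]
Let $t=t(x)$. In coordinate $j$, the vectors $z_t(x)$ and $z_t(y)$ differ by at most $1+|x_j-y_j|$. If $j$ is not critical, they differ only when $|x_j-y_j|\ge1/(2q)$, and hence by at most $3q|x_j-y_j|$. Therefore $\|z_t(x)-z_t(y)\|\le\sqrt{D/q}+3q\|x-y\|$, which gives the first implication. For the second, $h(x)\in H(y)$ gives $\|x-y\|\le2\sqrt{D/q}+\sqrt D\le3\sqrt D=9q^{3/2}\rho$.

The number of $z\in\Z^D$ with $\|z\|^2\le4D/q$ is at most
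\[
\sum_{z\in\Z^D}q^{4D/q-\|z\|^2}=q^{4D/q}\Big(\sum_{j\in\Z}q^{-j^2}\Big)^D\le q^{4D/q}(1+4/q)^D\le(eq)^{4D/q}.
\]
Backtracking over the coordinates lists these vectors in $\poly(D)$ time each, because any prefix that respects the norm bound can be completed with zeros.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ds}}

\paragraph{Construction.}
Take $D=O(\log M)$ from Lemma~\ref{lem:jl}. Since $(eq)^{4D/q}\le e^{8D/\sqrt q}$, some $q=O(\epsilon^{-2})$ gives $\Lambda\le qM^\epsilon$. Put $\gamma:=36q^{3/2}$. We run an odd number $\Theta(\log(n\Delta))$ of independent copies of the following structure.

A copy draws a matrix $A$ from Lemma~\ref{lem:jl}. For $\rho\in\mathcal R$, let $h_\rho(x)$ and $H_\rho(x)$ be the key and the key set that Lemma~\ref{lem:hash} assigns to $Ax$ at radius $\rho$. For a key $z$, define the buckets
\[
X_\rho(z):=\{y\in X:z\in H_\rho(y)\},\qquad N_\rho(z):=\{p\in N:z\in H_\rho(p)\}.
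\]
For all $\rho$ and all $a\le b$ in $\mathcal R$, the copy maintains the following objects, storing only the nonempty ones.
\begin{itemize}
\item The size $|X_\rho(z)|$, and the set $N_\rho(z)$ in a heap ordered by weight.
\item The set of distinct points $x\in X$ with $h_a(x)=z$. One of them is the \emph{representative} $x_z$, and its \emph{score} is $|X_a(z)|$.
\item For each key $u$, a heap of the representatives $x_z$ with $h_b(x_z)=u$, ordered by score.
\item The set of \emph{flagged} keys $u$, namely those whose best score exceeds twice the largest weight in $N_b(u)$ (taken to be $0$ if $N_b(u)$ is empty).
\end{itemize}
For each choice of radii, changing a multiplicity or a node affects at most $\Lambda$ buckets and at most one representative. So it takes $\tO(\Lambda)=\tO(M^\epsilon)$ time.

\paragraph{Queries.}
Call a copy \emph{good} if its matrix satisfies the conclusion of Lemma~\ref{lem:jl} on $V$. By a Chernoff bound, w.h.p.\ more than half of the copies are good; assume so. In a good copy, Lemma~\ref{lem:hash} gives the following for every $x\in V$:
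\begin{equation}\label{eq:good}
\text{$X_\rho(h_\rho(x))$ and $N_\rho(h_\rho(x))$ contain everything within $\rho$ of $x$, and nothing beyond $\gamma\rho/2$.}
\end{equation}
$\Count$ returns the median of $|X_\rho(h_\rho(x))|$ over the copies. $\Heavy$ takes the heaviest node of $N_\rho(h_\rho(x))$ from each copy, discards those whose true distance to $x$ exceeds $\gamma\rho$, and returns the heaviest one left, or $\bot$. Both answers are correct by~\eqref{eq:good}.

For $\Suspects$, each copy that has a flagged key lists the best representative of one such key. Suppose $x\in X$ has $\cnt(x,a)>2\tp(x,\gamma b)$. Consider a good copy, and let $z=h_a(x)$. By~\eqref{eq:good}, $x_z$ has score at least $\cnt(x,a)$ and is within $\gamma a/2$ of $x$. Hence all nodes of $N_b(h_b(x_z))$ are within $\gamma a/2+\gamma b/2\le\gamma b$ of $x$, and the key $h_b(x_z)$ is flagged. So this copy lists some point $y$. By~\eqref{eq:good}, the score of $y$ is at most $\cnt(y,\gamma a)$ and exceeds $2\tp(y,b)$. \qed

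\section{Our Dynamic Algorithm}\label{sec:alg}

This section and the next prove the following theorem.

\begin{theorem}\label{th:few}
Suppose that $X$ never has more than $m$ distinct points, for a known $m\le n$. Then w.h.p.\ one can maintain an $O(\gamma^{38})$-approximate $k$-means solution with $\tO(m^\epsilon)$ amortized update time and $O(\log\Delta)$ amortized recourse.
\end{theorem}

\subsection{The Hierarchy and Its Solution}

Let $r_i:=\gamma^{10(i-1)}$, and let $L=O(\log\Delta)$ be the least integer with $r_L\ge\gamma^2\Delta$. We keep sets of nodes $N_0,\dots,N_L$, called \emph{nets}, and write $\tp_i$ for $\tp$ with respect to $N_i$. A node of $N_i$ stands for the ball of radius $r_i$ around it. The node may outlive the data point at which it was created.

\begin{definition}[Hierarchy]\label{def:hierarchy}
The nets form a \emph{hierarchy} for $X$ if the following hold at every level $i$.
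\begin{enumerate}[label=\textnormal{(H\arabic*)}]
\item\label{H1} (support) Every $p\in N_i$ has $w(p)\le2\cnt(p,r_i)$.
\item\label{H2} (separation) Distinct nodes of $N_i$ are more than $\gamma^3r_i$ apart.
\item\label{H3} (domination) Every $x\in X$ has $\cnt(x,r_i/\gamma^2)\le2\tp_i(x,\gamma^7r_i)$.
\item\label{H4} (children) If $i\ge1$, every $p\in N_i$ has a designated node $\child(p)\in N_{i-1}$ within distance $3\gamma r_i$, with $w(\child(p))\ge\tp_{i-1}(p,3r_i)$.
\end{enumerate}
\end{definition}

By~\ref{H2}, no two nodes have the same child. The child pointers therefore partition the nodes into maximal \emph{paths}, each of which ends in $N_0$. The \emph{value} of $p\in N_i$ is $\val(p):=r_i^2\,w(p)$, and the value of a path is the largest value of its nodes.

We \emph{select} the $k$ paths of largest value, or all paths if there are fewer. Our solution $F$ is the set of the level-$0$ ends of the selected paths.

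\subsection{Handling an Update}

Level $i$ stores $X$ and $N_i$ in its own instance of Lemma~\ref{lem:ds}, whose queries carry the subscript $i$. After recording the update in all instances, we perform three steps.

\paragraph{Step 1: Repairing the nets.}
Run Algorithm~\ref{alg:net} at every level. The weight of a node is fixed when the node is created. Its counter $\hits(p)$ records nearby deletions.

\begin{algorithm}[ht]
\caption{Repairing the net $N_i$ after an update, where $r=r_i$.}\label{alg:net}
\begin{algorithmic}[1]
\If{the update deleted a point $x$, and $p:=\Heavy_i(x,r)$ is not $\bot$}\label{ln:hit}
  \State Increase $\hits(p)$ by one. If now $\hits(p)\ge w(p)/2$, remove $p$ from $N_i$.\label{ln:expire}
\EndIf
\While{some $y\in\Suspects_i(r/\gamma^2,\gamma^6r)$ has $\Count_i(y,r/\gamma)>2w(\Heavy_i(y,\gamma^5r))$}\label{ln:loop}
  \While{$p:=\Heavy_i(y,\gamma^3r)$ is not $\bot$}
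    \State Remove $p$ from $N_i$.\label{ln:evict}
  \EndWhile
  \State Add to $N_i$ a node at $y$ with weight $\Count_i(y,r/\gamma)$ and no hits.\label{ln:add}
\EndWhile
\end{algorithmic}
\end{algorithm}

\paragraph{Step 2: Repairing the child pointers.}
For each $i\ge1$, mark the nodes of $N_i$ that were created in Step~1. Also, for each node $p'$ that Step~1 added to or removed from $N_{i-1}$, mark $\Heavy_i(p',3\gamma r_i)$ unless it is $\bot$. For every marked $p\in N_i$, set $\child(p):=\Heavy_{i-1}(p,3r_i)$.

\paragraph{Step 3: Updating the solution.}
The paths are kept in a balanced search tree, sorted by value with ties broken by age. Delete the paths that no longer exist and insert the new ones, updating the top $k$ paths and the set $F$ along the way.

\section{Analysis of Our Algorithm: Proof of Theorem~\ref{th:few}}\label{sec:analysis}

The theorem follows from three lemmas, which we prove in turn.

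\begin{lemma}[Approximation Ratio]\label{lem:approx}
For every hierarchy for $X$, we have $\cost(X,F)\le O(\gamma^{38})\cdot\OPT_k(X)$.
\end{lemma}

\begin{lemma}[Recourse]\label{lem:recourse}
Suppose all queries are answered correctly. Then the algorithm holds a hierarchy after each update, and the first $T$ updates cause $O(LT)$ changes to the nodes, the pointers, the paths and $F$.
\end{lemma}

\begin{lemma}[Update Time]\label{lem:time}
The algorithm can be implemented so that, w.h.p., all queries are answered correctly and the amortized update time is $\tO(m^\epsilon)$.
\end{lemma}

\subsection{Approximation Ratio Analysis}

Assume $X\ne\emptyset$. Moving each optimal center to its nearest point of $X$ at most doubles every point's distance to the solution. So fix $S\subseteq X$ with $|S|\le k$ and $\cost(X,S)\le4\,\OPT_k(X)$.

Say that $s\in S$ \emph{serves} $p\in N_i$ if $\dist(s,p)\le2r_i$. Let $\mathcal U$ be the set of nodes, over all levels, that no center of $S$ serves. We will show that $S$ pays for the values of these nodes, and that their values in turn pay for the centers of $S$ that $F$ misses.

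\begin{claim}\label{cl:lower}
$\sum_{p\in\mathcal U}\val(p)\le4\cost(X,S)$.
\end{claim}

\begin{proof}
Let each $p\in\mathcal U\cap N_i$ charge $2r_i^2$ to every point of $X$ within distance $r_i$. By~\ref{H1}, this covers $\val(p)$. By~\ref{H2}, a point $x$ is charged at most once per level. It is charged at level $i$ only if $\dist(x,S)>r_i$. The radii grow geometrically, so $x$ is charged at most $4\dist^2(x,S)$ in total.
\end{proof}

Say that $s\in S$ \emph{sees} $p\in N_i$ if $\dist(s,p)\le\gamma^7r_i$. Let
\[
v_i(s):=r_i^2\tp_i(s,\gamma^7r_i)
\]
be the largest value that $s$ sees at level $i$, and put $v_{-1}(s):=0$.

\begin{claim}\label{cl:monotone}
For every $s\in S$, the sequence $v_i(s)$ is nondecreasing in $i$. If $s$ serves $p\in N_i$ and $i\ge1$, then $v_{i-1}(s)\le\val(\child(p))$.
\end{claim}

\begin{proof}
Suppose $s$ sees $p'\in N_{i-1}$. The ball of radius $r_{i-1}$ around $p'$ lies within distance $\gamma^8r_{i-1}=r_i/\gamma^2$ of $s$. By~\ref{H1} and~\ref{H3},
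\[
w(p')\le2\cnt(s,r_i/\gamma^2)\le4\tp_i(s,\gamma^7r_i).
\]
Since $r_i^2\ge4r_{i-1}^2$, we get $\val(p')\le v_i(s)$. If $s$ also serves $p\in N_i$, then $\dist(p,p')\le2r_i+\gamma^7r_{i-1}\le3r_i$, and~\ref{H4} gives $\val(p')\le\val(\child(p))$.
\end{proof}

By~\ref{H2}, \ref{H3} and the choice of $L$, the net $N_L$ has exactly one node. Its value is at least $r_L^2|X|/2$, while all other values are at most $2r_{L-1}^2|X|$ by~\ref{H1}. So its path is selected, and every $s\in S$ sees this node. We may thus define $i(s)$ as the lowest level at which $s$ sees a node of a selected path, and set
\[
\loss(s):=v_{i(s)-1}(s).
\]
The next claim is the core of the proof.

\begin{claim}\label{cl:count}
$\sum_{s\in S}\loss(s)\le\sum_{p\in\mathcal U}\val(p)$.
\end{claim}

\begin{proof}
We show that for every $\theta>0$,
\begin{equation}\label{eq:count}
|\{s\in S:\loss(s)\ge\theta\}|\le|\{p\in\mathcal U:\val(p)\ge\theta\}|.
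\end{equation}
Integrating over $\theta$ then gives the claim.

We may assume that some loss is at least $\theta$. By the definition of $i(s)$, this loss is the value of a node on an unselected path. Hence exactly $k$ paths are selected, and each has a node of value at least $\theta$. Call the \emph{lowest} such node on each selected path its \emph{witness}.

Suppose $s$ serves a witness $p\in N_i$. Either $i=0$, or the child of $p$ has value less than $\theta$. By Claim~\ref{cl:monotone}, and since $s$ sees $p$,
\[
v_{i-1}(s)<\theta\le v_i(s).
\]
By monotonicity, only one level $i$ satisfies this for a given $s$. By~\ref{H2}, $s$ serves at most one node of that level. So $s$ serves only one witness. Moreover $i(s)\le i$, and hence $\loss(s)\le v_{i-1}(s)<\theta$.

Thus at most $|\{s\in S:\loss(s)<\theta\}|$ of the $k$ witnesses are served. The others belong to $\mathcal U$, and~\eqref{eq:count} follows from $|S|\le k$.
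\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Partition $X$ into clusters $C_s$ by nearest center in $S$. We claim that for each $s\in S$,
\begin{equation}\label{eq:cluster}
|C_s|\cdot\dist^2(s,F)\le4\gamma^{38}\big(\cost(C_s,S)+2\loss(s)\big).
\end{equation}
Let $i=i(s)$. If $i=0$, then $\dist(s,F)\le\gamma^7r_0<1$, so $s\in F$. Otherwise put $a:=r_{i-1}/\gamma^2=r_i/\gamma^{12}$. Following the selected path that $s$ sees at level $i$ down to its end gives
\[
\dist(s,F)\le\gamma^7r_i+3\gamma(r_i+\dots+r_1)\le2\gamma^7r_i=2\gamma^{19}a .
\]
Each point of $C_s$ farther than $a$ from $s$ contributes at least $a^2$ to $\cost(C_s,S)$. For the remaining points, \ref{H3} at level $i-1$ gives $a^2\cnt(s,a)\le2v_{i-1}(s)=2\loss(s)$. So $|C_s|a^2\le\cost(C_s,S)+2\loss(s)$, which proves~\eqref{eq:cluster}.

By Claims~\ref{cl:lower} and~\ref{cl:count}, the losses sum to at most $4\cost(X,S)$. Hence
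\[
\cost(X,F)\le2\cost(X,S)+2\sum_{s\in S}|C_s|\dist^2(s,F)\le(2+72\gamma^{38})\cost(X,S).\qedhere
\]
\end{proof}

\subsection{Recourse Analysis}

Throughout this subsection, all queries are assumed to be answered correctly.

\begin{lemma}[Maintenance of a Net]\label{lem:net}
At each level $i$, Algorithm~\ref{alg:net} terminates and restores \ref{H1}--\ref{H3}. It creates at most $2T$ nodes during the first $T$ updates.
\end{lemma}

\begin{proof}
Write $r=r_i$. A node is added only when no other node is within $\gamma^3r$ of it, so~\ref{H2} always holds.

\emph{Support.} A new node $p$ has $w(p)\le\cnt(p,r)$. If a point within $r$ of $p$ is deleted later, Line~\ref{ln:hit} finds a node within $(\gamma+1)r$ of $p$, which must be $p$ by~\ref{H2}. So $\cnt(p,r)\ge w(p)-\hits(p)>w(p)/2$ for as long as $p$ survives. This is~\ref{H1}.

\emph{Number of nodes.} Let $\Phi:=\sum_{p\in N_i}w(p)$. By~\ref{H1} and~\ref{H2}, $\Phi\le2|X|$. We claim that each iteration of the outer loop increases $\Phi$.

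Let $p_1,\dots,p_t$ be the nodes that the iteration evicts in Line~\ref{ln:evict}, from oldest to youngest, and let $p_{t+1}$ be the node it adds. All are within $\gamma^4r$ of $y$, and hence within $\gamma^5r$ of each other. Since $p_j$ was present when $p_{j+1}$ passed the test in Line~\ref{ln:loop}, we have $w(p_{j+1})>2w(p_j)$. Therefore $w(p_1)+\dots+w(p_t)<w(p_{t+1})$, and the integer $\Phi$ grows by at least $1$.

The only other change to $\Phi$ occurs in Line~\ref{ln:expire}, where it drops by $w(p)\le2\hits(p)$. Each deletion produces at most one hit. So after $T$ updates, of which $T'$ are deletions, the number of iterations is at most $2|X|+2T'\le2T$. In particular, the loop terminates.

\emph{Domination.} If some $x\in X$ violates~\ref{H3}, then $\Suspects_i(r/\gamma^2,\gamma^6r)$ lists a point $y$ with
\[
\Count_i(y,r/\gamma)\ge\cnt(y,r/\gamma)>2\tp_i(y,\gamma^6r)\ge2w(\Heavy_i(y,\gamma^5r)).
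\]
So the loop can end only when~\ref{H3} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recourse}]
We first check that Step~2 restores~\ref{H4} for each $p\in N_i$ with $i\ge1$. Suppose $p$ is marked. By~\ref{H1}, there is a point of $X$ within $r_i$ of $p$. By~\ref{H3}, there is a node of $N_{i-1}$ within $\gamma^7r_{i-1}\le r_i$ of that point. So $\Heavy_{i-1}(p,3r_i)$ is not $\bot$, and it is a valid child.

Suppose instead that $p$ is unmarked, and hence not new. If a node $p'$ within $3\gamma r_i$ of $p$ had entered or left $N_{i-1}$, then Step~2 would have marked a node within $(3\gamma+3\gamma^2)r_i\le\gamma^3r_i$ of $p$. By~\ref{H2}, that node would be $p$. So there was no such change, and the old child is still present and valid.

By Lemma~\ref{lem:net}, there are $O(LT)$ additions and removals of nodes. Each causes at most two marks, and so $O(1)$ pointer changes. A path disappears or appears only if it contains an added or removed node, or an endpoint of an added or removed pointer. The paths are disjoint both before and after an update, so $O(LT)$ paths change in total. Each insertion or deletion in the search tree changes the set of the top $k$ paths by at most two elements.
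\end{proof}

\subsection{Update Time Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
By~\ref{H1} and~\ref{H2}, the nodes of a net have disjoint balls that each contain a point of $X$. So each net has at most $m$ nodes. We use Lemma~\ref{lem:ds} with $M:=(L+3)m$.

Divide the updates into phases of length $m$. At the start of a phase, rebuild the instances of Lemma~\ref{lem:ds} with fresh random bits, leaving the hierarchy untouched. This takes $\tO(m^{1+\epsilon})$ time, which we charge to the previous phase; the first phase starts empty.

Let $V$ consist of the locations of the nodes at the start of the phase, together with the points that belong to $X$ at some time in the phase. Then $V$ is independent of the fresh bits, and $|V|\le M$ if all earlier answers were correct. New nodes are placed at points of $X$, so everything stored or queried during the phase lies in $V$. By a union bound over phases and levels, w.h.p.\ all answers are correct.

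In that case, by Lemma~\ref{lem:recourse}, the first $T$ updates make $\tO(T)$ further calls to the data structures, each taking $\tO(m^\epsilon)$ time. We store the child pointers in both directions. Each old or new path needed in Step~3 is then found and evaluated by an $O(L)$-step walk from a changed node or pointer.
\end{proof}

\section{Improving the Update Time to \texorpdfstring{$\tO(k^\epsilon)$}{O(k\^{}eps)}}\label{sec:sparsify}

It remains to move the points onto $\tO(k)$ locations, cheaply and with few changes over time. In this section, copies of the same point are treated as distinct elements of $X$.

\begin{lemma}[Sparsification]\label{lem:sparsify}
In $\tO(k^\epsilon)$ amortized update time, one can maintain a map $\varphi$ from $X$ to the input points that takes $\tO(k)$ distinct values and changes at $O(\log n)$ elements per update, amortized. W.h.p., after every update,
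\[
\sum_{x\in X}\dist^2(x,\varphi(x))\le56\gamma^4\cdot\OPT_k(X).
\]
\end{lemma}

\subsection{Algorithm Description}

Let $J:=\lceil\log_2n\rceil$, and let $\kappa=\Theta(k\log(n\Delta))$ be sufficiently large. Every point has a \emph{layer} in $\{-1,0,\dots,J\}$. New points have layer $-1$, and points of layer $-1$ have $\varphi(x)=x$. After the $t$-th update, we run the following \emph{round $j$} for every $j\in\{0,\dots,J\}$ such that $2^j$ divides $t$, in decreasing order of $j$.
\begin{enumerate}
\item Let $U$ be the set of points of layer at most $j$; if it is empty, do nothing. Draw $\kappa$ independent uniform samples from $U$, and let $Q$ be the set of sampled locations.
\item For each $x\in U$, find $\pi(x)\in Q$ with $\dist(x,\pi(x))\le\gamma^2\dist(x,Q)$.
\item The $\min\{|U|,3\cdot2^j\}$ points of $U$ with the largest $\dist(x,\pi(x))$ get layer $-1$. Every other $x\in U$ gets layer $j$ and $\varphi(x):=\pi(x)$.
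\end{enumerate}
For the second step, store $Q$ as nodes of weight $1$ in a fresh instance of Lemma~\ref{lem:ds} with $M=\kappa+1$. Let $\pi(x)$ be the closest of the nodes $\Heavy(x,\gamma^\ell)$, over the integers $-2\le\ell\le\lceil\log_\gamma\Delta\rceil$. Apply the lemma with $V=Q\cup\{x\}$. W.h.p., the smallest radius $\gamma^\ell\ge\dist(x,Q)$ yields a node within $\gamma^{\ell+1}$ of $x$. This node is $x$ itself if $x\in Q$, and is within $\gamma^2\dist(x,Q)$ otherwise.

\subsection{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:sparsify}]
We first show that $|U|\le7\cdot2^j$ in round $j$. This is clear if $j=J$ or $t=2^j$. Otherwise, round $j+1$ was last run at most $2^j$ updates ago, and it left at most $6\cdot2^j$ points of layer at most $j$. Since then, only insertions have increased this number.

So round $j$ takes $\tO(2^jk^\epsilon)$ time and changes $\varphi$ at $O(2^j)$ elements. It runs once every $2^j$ updates, which gives both amortized bounds. Every update ends with round $0$, which leaves at most three points in layer $-1$. All points of layer $j\ge0$ are mapped into the sample of the latest round $j$. Thus $\varphi$ takes at most $3+(J+1)\kappa$ values.

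Now fix a time and an optimal solution $S$ for the dataset $X$ at that time. Neither depends on our random choices. Let $\delta_1\ge\delta_2\ge\cdots$ be the distances from the points of $X$ to $S$, padded with zeros. Consider the latest round $j$, condition on its set $U$, and put $\rho:=\delta_{2^j}$.

Fewer than $2^j$ points of $U$ have been deleted since that round, and fewer than $2^j$ of the rest are farther than $\rho$ from $S$. Group the points of $U$ within $\rho$ of $S$ by their nearest center. There are at most $k$ groups, each of diameter at most $2\rho$. The groups with fewer than $2^j/k$ points hold at most $2^j$ points together. Each other group is missed by the sample with probability at most $(1-\frac1{7k})^\kappa$, so w.h.p.\ none is missed.

Hence all but at most $3\cdot2^j$ points $x\in U$ have $\dist(x,Q)\le2\rho$, and so $\dist(x,\pi(x))\le2\gamma^2\rho$. In particular, this holds for every point placed in layer $j$. Summing over the layers,
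\[
\sum_{x\in X}\dist^2(x,\varphi(x))\le28\gamma^4\sum_{j=0}^J2^j\delta_{2^j}^2\le56\gamma^4\sum_{\ell\ge1}\delta_\ell^2=56\gamma^4\cdot\OPT_k(X),
\]
where we used $2^j\delta_{2^j}^2\le2\sum_{2^{j-1}<\ell\le2^j}\delta_\ell^2$. A union bound over all times, layers and nearest neighbor searches completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Maintain $\varphi$ by Lemma~\ref{lem:sparsify}, and let $Y$ be the multiset $\{\varphi(x):x\in X\}$. After each update to $X$, pass the net changes of $Y$ to the algorithm of Theorem~\ref{th:few} one copy at a time, deletions first. Its input then always has at most $n$ points, at $m=\tO(k)$ distinct locations. Its update sequence has polynomial length and does not depend on its own random bits. We output its solution $F$.

An update to $X$ causes $O(\log n)$ updates to $Y$, amortized. So the update time is $\tO(k^\epsilon)$ and the recourse is $O(\log n\log\Delta)$.

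Let $E:=\sum_{x\in X}\dist^2(x,\varphi(x))$. By the triangle inequality, $\cost(X,F)\le2E+2\cost(Y,F)$ and $\OPT_k(Y)\le2E+2\,\OPT_k(X)$. W.h.p., after every update, $E\le56\gamma^4\,\OPT_k(X)$ and $\cost(Y,F)\le O(\gamma^{38})\,\OPT_k(Y)$. Therefore
\[
\cost(X,F)\le O(\gamma^{42})\cdot\OPT_k(X)=\poly(1/\epsilon)\cdot\OPT_k(X).\qedhere
\]
\end{proof}

\begin{thebibliography}{FKM$^+$05}

\bibitem[Ach03]{Ach03}
D.~Achlioptas.
Database-friendly random projections: Johnson--Lindenstrauss with binary coins.
\emph{J. Comput. Syst. Sci.}, 66(4):671--687, 2003.

\bibitem[BCF25]{BCF25}
S.~Bhattacharya, M.~Costa, and E.~Farokhnejad.
Fully dynamic $k$-median with near-optimal update time and recourse.
In \emph{STOC}, 2025.

\bibitem[BCF$^+$25]{BCFJJL}
S.~Bhattacharya, M.~Costa, E.~Farokhnejad, S.~H.-C. Jiang, Y.~Jin, and J.~Lou.
Fully dynamic Euclidean $k$-means.
arXiv:2507.11256, 2025.

\bibitem[BCLP23]{BCLP23}
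S.~Bhattacharya, M.~Costa, S.~Lattanzi, and N.~Parotsidis.
Fully dynamic $k$-clustering in $\tilde O(k)$ update time.
In \emph{NeurIPS}, 2023. arXiv:2310.17420.

\bibitem[Cha98]{Chan98}
T.~M. Chan.
Approximate nearest neighbor queries revisited.
\emph{Discrete Comput. Geom.}, 20(3):359--373, 1998.

\bibitem[CJK$^+$22]{CJKVY22}
A.~Czumaj, S.~H.-C. Jiang, R.~Krauthgamer, P.~Vesel\'y, and M.~Yang.
Streaming facility location in high dimension via geometric hashing.
In \emph{FOCS}, 2022.

\bibitem[DHS24]{DHS24}
M.~Dupr\'e la Tour, M.~Henzinger, and D.~Saulpic.
Making old things new: A unified algorithm for differentially private clustering.
arXiv:2406.11649, 2024.

\bibitem[DS24]{DS24}
M.~Dupr\'e la Tour and D.~Saulpic.
Almost-linear time approximation algorithm to Euclidean $k$-median and $k$-means.
arXiv:2407.11217, 2024.

\bibitem[Fan26]{Fan26}
C.~Fan.
Dynamic $k$-median with worst-case update time and recourse.
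arXiv:2611.17296, 2026.

\bibitem[FJL$^+$25]{FJL25}
A.~Filtser, S.~H.-C. Jiang, Y.~Li, A.~M. Naredla, I.~Psarros, Q.~Yang, and Q.~Zhang.
Faster approximation algorithms for $k$-center via data reduction.
arXiv:2502.05888, 2025.

\bibitem[FKM$^+$05]{FKMSZ05}
J.~Feigenbaum, S.~Kannan, A.~McGregor, S.~Suri, and J.~Zhang.
On graph problems in a semi-streaming model.
\emph{Theor. Comput. Sci.}, 348(2--3):207--216, 2005.

\bibitem[FLL22]{FLL22}
C.~Fan, P.~Li, and X.~Li.
$k$-Median clustering via metric embedding: Towards better initialization with differential privacy.
arXiv:2206.12895, 2022.

\bibitem[FLNS21]{FLNS21}
H.~Fichtenberger, S.~Lattanzi, A.~Norouzi-Fard, and O.~Svensson.
Consistent $k$-clustering for general metrics.
In \emph{SODA}, 2021.

\bibitem[JL84]{JL84}
W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemp. Math.}, 26:189--206, 1984.

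\bibitem[MP03]{MP03}
R.~R. Mettu and C.~G. Plaxton.
The online median problem.
\emph{SIAM J. Comput.}, 32(3):816--832, 2003.

\bibitem[MP04]{MP04}
R.~R. Mettu and C.~G. Plaxton.
Optimal time bounds for approximate clustering.
\emph{Mach. Learn.}, 56(1--3):35--60, 2004.

\end{thebibliography}

\end{document}
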